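# ℓ_p-Power Diffusion Can Be Made Exactly Equivalent to Squared-Error Denoising If and Only If p ≤ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which $\ell_q^q$ denoising objectives can arise from γ-power-divergence projection in ℓ_p-power diffusion. The projection yields an adjacent-state $\ell_p^p$ loss, previously known to equal a denoising loss up to a constant only at $p=2$. We keep the divergence, the reverse noise and all single-time forward kernels, and vary the coupling of the forward noise across time. For bounded data and denoisers and sufficiently fine schedules, some coupling makes the projection exactly equivalent to squared-error denoising if and only if $0<p\le3$. More generally, we classify all attainable pairs $(p,q)$. For $1\le p\le3$, $p\neq2$, the resulting model is also generatively consistent when the data have only a finite $p$-th moment.

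## 1 Introduction

Power divergences give tractable variational objectives for heavy-tailed generative models, including Student-t and Pareto autoencoders (Kim et al., 2024; Cho et al., 2026) and Student-t diffusion (Pandey et al., 2025). In the Student-t case, as in Gaussian diffusion (Ho et al., 2020), training reduces to squared-error denoising. This matters because the minimizer, the conditional mean, determines a flow that transports noise to data.

The closest work is Anonymous (2027), which extends this approach to ℓ_p-power noise for $1\le p\le2$. Its Theorem 3.4 reduces path projection to an adjacent-state $\ell_p^p$ loss. Its Theorem 3.6 shows that this loss equals the $\ell_p^p$ denoising loss plus a constant at $p=2$. For $p<2$, it gives an additive two-sided bound and shows that equivalence fails. That work also notes that its sampler then has no guarantee of preserving the marginals.

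These results concern one temporal coupling of the noise. We ask what the projection can achieve over all couplings that have a path density. Appendix A discusses further related work.

**Contributions.**

- **Exact equivalence beyond $p=2$.** We extend the equivalence between projection and squared-error denoising to every $0<p\le3$, and prove that it is impossible for $p>3$.
- **Classification of denoising exponents.** We find all pairs $(p,q)$ for which the projection can be equivalent to $\ell_q^q$ denoising (Table 1). In particular, the failure at $q=p<2$ holds for every coupling.
- **Unbounded data and consistency.** Without boundedness, the error in the equivalence is a tail moment. The projected model converges to the correct marginal for $1\le p\le3$, $p\ne2$.

Table 1: Denoising exponents $q$ attained exactly by the projection.

| | $0<p\le1$ | $1<p<2$ | $p=2$ | $2<p\le3$ | $p>3$ |
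|---|---|---|---|---|---|
| Previously obtained | – | – | $q=2$ | – | – |
| Complete answer (Theorem 3.4) | $q>p$ | $p<q\le2$ | $q=2$ | $q=2$ | none |

## 2 Theoretical Background

This section recalls the variational framework and states our main tool. Proofs are in Appendix B.

**Definition 2.1 (θ-equivalence).** *We write $\mathcal J\equiv_\theta\mathcal L$ if $\mathcal J=a\mathcal L+b$ for constants $a>0$ and $b$ that do not depend on $\theta$.*

### 2.1 The ℓ_p-Power Family and Divergence Projection

For $\nu>p>0$, let $f_d(x)\propto(1+\|x\|_p^p/\nu)^{-(\nu+d)/p}$ be the ℓ_p-power density on $\mathbb R^d$. Its $k$-dimensional coordinate marginals are $f_k$, and each coordinate has $p$-th absolute moment $\nu/(\nu-p)$.

Set $N=(T+1)n$. The reverse model $G_{\theta,p}$ of Anonymous (2027) draws $U_{0:T}\sim f_N$ and sets
$$X_T=U_T,\qquad X_{t-1}=\mu_\theta(t,X_t)+\tau_{t-1}U_{t-1},$$
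with fixed scales $\tau_t>0$. It is fitted to a forward path density $F$ by minimizing
$$\mathcal D_\gamma(F\|G)=-\frac1\gamma\left\{\int F\Big(\frac{G}{\|G\|_{1+\gamma}}\Big)^{\gamma}-\|F\|_{1+\gamma}\right\},\qquad\gamma=-\frac p{\nu+N}.$$
The argument for Theorem 3.4 of that work applies to any forward path and any $p>0$.

**Lemma 2.2 (Projection and adjacent loss).** *Let $F$ be a path density with $\mathbb E_F\|X_T\|_p^p<\infty$. On predictors with finite loss,*
$$\mathcal D_\gamma(F\|G_{\theta,p})\equiv_\theta\mathcal L_{\mathrm{adj},p}(\theta):=\frac1{T\nu}\sum_{t=1}^T\mathbb E_F\Big\|\frac{X_{t-1}-\mu_\theta(t,X_t)}{\tau_{t-1}}\Big\|_p^p.$$

### 2.2 Stationary Kernels That Change the Loss Exponent

Noise in a regression target changes the effective loss. For example, if $Z$ is uniform on $[-1,1]$, then $\mathbb E|Z+r|=(1+r^2)/2$ for $|r|\le1$.

We want the increments of the forward noise to have such a property while its law stays fixed. Symmetric increments cannot do this, since an integrable stationary martingale is constant. The following new result supplies a restoring drift that the $p$-th power loss does not detect. Define
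$$\mathcal P=\{0<p\le1,\ q>p\}\cup\{1<p<2,\ p<q\le2\}\cup\{2\le p\le3,\ q=2\}.$$

**Theorem 2.3 (Stationary kernels with a prescribed loss).** *Let $(p,q)\in\mathcal P$ with $p\ne2$. There are $L,\kappa,\rho>0$, depending only on $(p,q)$, with the following property. Every positive probability density $f$ on $\mathbb R$ satisfying*
$$|\log f(x)-\log f(y)|\le L(1+|x-y|)\tag{1}$$
*is invariant for a transition density $K(x,y)$ that vanishes for $|y-x|>\rho$ and satisfies*
$$\int\big(|y-x+r|^p-|y-x|^p\big)K(x,y)\,dy=\kappa|r|^q\qquad(x\in\mathbb R,\ |r|\le1).\tag{2}$$

## 3 Exact Denoising Equivalence for ℓ_p-Power Diffusion

We now apply Theorem 2.3 to diffusion paths. Proofs are in Appendix C.

**Assumption 3.1 (Parameters and schedules).** *Let $\nu>p>0$ and $T\ge2$. The data $X_0\in\mathbb R^n$ have a density and a finite $p$-th moment. The schedule satisfies $\sigma_1,\dots,\sigma_T>0$, $\mu_1,\dots,\mu_{T-1}>0$ and $\mu_T\ge0$. Write $s_t=\mu_t/\sigma_t$ and, for $t\ge2$, $\Delta_t=s_{t-1}-s_t$.*

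### 3.1 Forward Paths and Parameterizations

A *design* for a schedule has two parts, neither depending on the data law:

1. A conditional density $F(x_{1:T}\mid x_0)$ under which each $\epsilon_t=(X_t-\mu_tx_0)/\sigma_t$ has density $f_n$.
2. A parameterization $\mu_\theta(t,x)=a_tx+b_tD_\theta(t,x)$ with $b_t\ne0$ and $(a_1,b_1)=(0,1)$.

Anonymous (2027) uses $\epsilon_{1:T}\sim f_{Tn}$ and $(a_t,b_t)=(0,\mu_{t-1})$. When $\Delta_t>0$, another choice is the DDIM parameterization (Song et al., 2021):
$$a_t=\sigma_{t-1}/\sigma_t,\qquad b_t=\sigma_{t-1}\Delta_t\qquad(t\ge2).\tag{3}$$

**Lemma 3.2 (Forward noise chain).** *Let $(p,q)\in\mathcal P$ with $p\ne2$. There is $c_{p,q}>0$ such that, with*
$$w=c_{p,q}\,\nu^{1/p}(\nu+n)^{-1/\min(p,1)},\tag{4}$$
*some stationary Markov chain $\epsilon_T,\dots,\epsilon_1$ with marginal $f_n$ and a transition density has the following property. Its increments $Z=\epsilon_{t-1}-\epsilon_t$ satisfy $|Z_i|\le\rho w$ and*
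$$\Psi_{e,i}(r):=\mathbb E\big[|Z_i+r|^p-|Z_i|^p\mid\epsilon_t=e\big]=\kappa w^{p-q}|r|^q\tag{5}$$
*for all $e$, $i$ and $|r|\le w$.*

The *Markov design* draws this chain independently of $X_0$, sets $X_t=\mu_tX_0+\sigma_t\epsilon_t$, and uses (3).

### 3.2 Classification of Equivalent Denoising Objectives

Let $R_t=X_0-D_\theta(t,X_t)$. For weights $\omega_t>0$, define
$$\mathcal L_{\mathrm{dns},q}(\theta)=\frac1T\left(\frac{\mathbb E\|R_1\|_p^p}{\nu\tau_0^p}+\sum_{t=2}^T\omega_t\,\mathbb E\|R_t\|_q^q\right).$$
The first summand is the reconstruction term of $\mathcal L_{\mathrm{adj},p}$, whose target is already clean. The denoising loss of Anonymous (2027) is the case $q=p$ with $\omega_t=(\mu_{t-1}/\tau_{t-1})^p/\nu$.

**Definition 3.3 (Exactness).** *A design is $q$-exact if there are weights $\omega_t>0$ such that, for every data density on $[0,1]^n$, the difference $\mathcal L_{\mathrm{adj},p}-\mathcal L_{\mathrm{dns},q}$ is the same for all measurable denoisers with values in $[0,1]^n$.*

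By Lemma 2.2, a $q$-exact design satisfies
$$\mathcal D_\gamma(F\|G_{\theta,p})\equiv_\theta\mathcal L_{\mathrm{adj},p}\equiv_\theta\mathcal L_{\mathrm{dns},q}$$
on every class of such denoisers, including misspecified classes.

**Theorem 3.4 (Adjacent and denoising losses over all couplings).** *Let $p,q>0$.*

*(a) If $(p,q)\notin\mathcal P$, then no design for any schedule is $q$-exact.*

*(b) If $(p,q)\in\mathcal P$ and $p\ne2$, then the Markov design is $q$-exact whenever $0<\Delta_t\le w$ for all $t\ge2$. More precisely, $\mathcal L_{\mathrm{adj},p}=\mathcal L_{\mathrm{dns},q}+C_0$, where*
$$\omega_t=\frac{\kappa w^{p-q}\Delta_t^q}{\nu}\Big(\frac{\sigma_{t-1}}{\tau_{t-1}}\Big)^p,\qquad C_0=\frac1{T\nu}\sum_{t=2}^T\Big(\frac{\sigma_{t-1}}{\tau_{t-1}}\Big)^p\mathbb E\|\epsilon_{t-1}-\epsilon_t\|_p^p.$$
*For $p=q=2$, the design of Anonymous (2027) is exact for every schedule.*

*(c) If $p\ne2$, every $q$-exact design using (3) has $\Delta_t\le C_{p,q}\,(\nu/(\nu-p))^{1/p}$, with $C_{p,q}$ depending only on $(p,q)$.*

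Taking $q=2$ gives the threshold $p\le3$. For fixed $p\ge1$, $q$, $\nu$ and $s_1$, the step condition in (b) can be met with $O(n)$ steps. Part (c) shows that some step condition is necessary for this parameterization.

### 3.3 Unbounded Data and Generative Consistency

The Markov design is defined for unbounded data as well. Only large residuals then disturb the equivalence.

**Proposition 3.5 (Tail error).** *Let $(p,q)\in\mathcal P$, $p\ne2$ and $0<\Delta_t\le w$. Under the Markov design, all data laws and denoisers with finite losses satisfy*
$$|\mathcal L_{\mathrm{adj},p}-\mathcal L_{\mathrm{dns},q}-C_0|\le\frac{C'_{p,q}}T\sum_{t=2}^T\omega_t\sum_{i=1}^n\mathbb E\Big[|R_{t,i}|^{\max(p,q)}\mathbf 1\{|R_{t,i}|>w/\Delta_t\}\Big].$$

Convergence of the generated distribution needs only the $p$-th moment in Assumption 3.1.

**Theorem 3.6 (Consistency of the projection).** *Let $1\le p\le3$, $p\ne2$ and $S>0$. Use the Markov design with $q=2$ and*
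$$s_t=S\,\frac{T-t}{T-1},\qquad\sigma_t=\frac1{1+s_t},\qquad\mu_t=s_t\sigma_t.$$
*For each $T$, the divergence has a minimizer among all measurable denoisers. If $T\to\infty$ and $\sum_{t=1}^{T-1}\tau_t\to0$, then the law of $X_1$ under any minimizing reverse model converges weakly to the law of $(SX_0+\epsilon)/(1+S)$, where $\epsilon\sim f_n$ is independent of $X_0$.*

The limit is the true forward marginal at the lowest noise level, and it tends to the data law as $S\to\infty$. For $p<2$, this covers data with infinite variance.

## 4 Conclusion

The noise exponent $p$ does not by itself determine the denoising problem solved by γ-power projection, because the temporal coupling also matters. The attainable exponents are exactly those in $\mathcal P$, and squared error is among them precisely when $p\le3$. The results are theoretical, and Appendix D describes their limitations.

## References

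L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. ℓ_p-power heavy-tailed diffusion models. Under review at ICLR, 2027.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*, 51, 2005.

T. Carleman. Über die Abelsche Integralgleichung mit konstanten Integrationsgrenzen. *Math. Z.*, 15, 1922.

J. A. Carrillo and Y. Huang. Explicit equilibrium solutions for the aggregation equation with power-law potentials. arXiv:1602.06615, 2016.

M. Cho, Y. Seong, and J.-H. Won. Pareto variational autoencoder. *ICLR*, 2026.

R. L. Frank. Minimizers for a one-dimensional interaction energy. arXiv:2109.08929, 2021.

I. Gelfand, D. Raikov, and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.

P.-H. Heilmann and P. Ochs. Euclidean distance-based flow matching. arXiv:2610.18534, 2026.

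J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.

J. Kim, J. Kwon, M. Cho, H. Lee, and J.-H. Won. t³-variational autoencoder. *ICLR*, 2024.

K. Pandey, J. Pathak, Y. Xu, S. Mandt, M. Pritchard, A. Vahdat, and M. Mardani. Heavy-tailed diffusion models. *ICLR*, 2025.

G. Pólya and G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.*, 165, 1931.

M. Riesz. Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)*, 9, 1938.

D. Shang, Z. Xu, Y. Wang, B. Shen, and B. Liu. Noise2Noise revisited. arXiv:2609.16788, 2026.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

Y. Zhang, Y. Hu, Z. Mai, and Y.-W. Tai. Just align x: Aligning predictions, not representations. arXiv:2610.00600, 2026.

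## A Related Work

**Couplings with fixed marginals.** The idea of changing a forward path while keeping its single-time kernels is due to Song et al. (2021). Pandey et al. (2025) allow correlated Student-t states and obtain a quadratic objective. Zhang et al. (2026) show in a Gaussian example that the coupling of two observations can change a regression target.

**Nonquadratic objectives.** Under regularity conditions, the losses that always elicit the mean of their target are the Bregman divergences (Banerjee et al., 2005). Our result is compatible with this, since we design the law of the target. Heilmann and Ochs (2026) study flow matching with unsquared Euclidean loss and recover the usual velocity when the conditional laws are symmetric. Shang et al. (2026) observe that absolute-error regression on noisy targets approximately recovers the mean when the posterior is concentrated. Our equivalence is exact and requires no symmetry.

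**Power-law potentials.** Uniform smoothing of the absolute value gives the loss of Huber (1964), up to a constant. Lemma B.1 below is classical potential theory (Carleman, 1922; Pólya and Szegő, 1931; Riesz, 1938), and we include a proof for completeness. The same profile, and a transition at exponent 3, occur for interaction energies (Carrillo and Huang, 2016; Frank, 2021). The main new step here is to impose such a potential on every row of a transition kernel while preserving a prescribed density.

## B Proofs for Section 2

For a compactly supported finite signed measure $m$, write $V_m(r)=\int|z-r|^p\,m(dz)$. Then $V_{m*m'}=V_m*m'$. Dilating $m$ by $R>0$, that is, pushing it forward under $z\mapsto Rz$, replaces $V_m(r)$ by $R^pV_m(r/R)$. We identify densities with measures and write $\|m\|$ for total variation.

### B.1 Proof of Lemma 2.2

The map $U_{0:T}\mapsto X_{0:T}$ is a composition of shears and fixed dilations. Hence $G_{\theta,p}=c\,(1+Q_\theta/\nu)^{1/\gamma}$, where
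$$Q_\theta=\|x_T\|_p^p+\sum_{t=1}^T\big\|(x_{t-1}-\mu_\theta(t,x_t))/\tau_{t-1}\big\|_p^p,$$
and neither $c$ nor $\|G_{\theta,p}\|_{1+\gamma}$ depends on $\theta$. The norm is finite because $\nu>p$. We have
$$\int FG_{\theta,p}^\gamma=c^\gamma\big(1+\mathbb E\|X_T\|_p^p/\nu+T\mathcal L_{\mathrm{adj},p}\big).$$
Hölder's inequality gives $\int F^{1+\gamma}\le(\int FG_{\theta,p}^\gamma)^{1+\gamma}(\int G_{\theta,p}^{1+\gamma})^{-\gamma}<\infty$. Since $-1/\gamma>0$, the claim follows. □

### B.2 Measures with Prescribed Potentials

**Lemma B.1 (Classical identities).** *For $0<p<3$, let*
$$\varphi(z)=(1-z^2)^{(1-p)/2}\mathbf 1_{|z|<1},\qquad\beta(z)=\frac{3^{(p-1)/2}}\pi\sin\Big(\frac{\pi(p-1)}2\Big)\frac{\varphi(z)}{2-z}.$$
*On $[-1,1]$, the function $V_{\delta_2-\beta}$ is affine, and $V_\varphi(r)-V_\varphi(0)=\kappa_0r^2$ with $\kappa_0=p\,\Gamma(\frac{p+1}2)\Gamma(\frac{3-p}2)$.*

*Proof.* First let $1<p<3$, $x=(p-1)/2$ and $|r|<1$. Substitute $z=(y+r)/(1+ry)$, symmetrize in $y$, and then set $u=(1-r^2)y^2/(1-r^2y^2)$. This gives
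$$\int|z-r|^{p-2}\varphi(z)\,dz=(1-r^2)^x\int\frac{|y|^{p-2}\varphi(y)}{1-r^2y^2}\,dy=\int_0^1u^{x-1}(1-u)^{-x}du=\frac\pi{\sin\pi x}.$$
An affine change of variables yields, for $1/3<v<1$,
$$\int_{1/3}^1|y-v|^{p-2}\big((y-\tfrac13)(1-y)\big)^{(1-p)/2}dy=\frac\pi{\sin\pi x}.$$
Substituting $y=1/(2-z)$ and $v=1/(2-r)$ turns this into
$$\int|z-r|^{p-2}\beta(z)\,dz=(2-r)^{p-2}.\tag{6}$$
Since $V_m''=p(p-1)|\cdot|^{p-2}*m$ as distributions and $V_\varphi$ is even, both claims follow for $1<p<3$.

Now fix $r\in[-1,1]$ and put $V=V_{\delta_2-\beta}$. The quantities
$$V_\varphi(r)-V_\varphi(0)-\kappa_0r^2\quad\text{and}\quad V(r)-\tfrac{1+r}2V(1)-\tfrac{1-r}2V(-1)$$
are holomorphic in $p$ on $0<\operatorname{Re}p<3$. They vanish on $(1,3)$, so they vanish throughout. □

**Lemma B.2 (Symmetric increments).** *Let $(p,q)\in\mathcal P$. Let $E\subset\mathbb R$ be compact, with $E\subset\{|z|\ge2\}$ if $p\in\{1,3\}$. There is an even, compactly supported probability density $k$ with $\inf_Ek>0$ and $V_k(r)-V_k(0)=\kappa|r|^q$ on $[-1,1]$, for some $\kappa>0$.*

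*Proof.* For $p=3$, take $k$ uniform on a set $\{2\le|z|\le R\}$ containing $E$. For $|r|\le|z|$ we have $\frac12(|z+r|^3+|z-r|^3)=|z|^3+3|z|r^2$, which proves the claim.

Let $p<3$. If $q=2$, put $k_0=\varphi$. Otherwise $q>p$, and we define the integrable function
$$k_0(z)=\varphi(z)+(2-q)\int_0^1R^{q-p-2}\varphi(z/R)\,dR.$$
Let $\psi=V_\varphi-V_\varphi(0)$ and $J=\int_1^\infty u^{-q-1}\psi(u)\,du$. The integral converges because $\psi(u)=O(u^p)$. For $0<r\le1$, Lemma B.1 gives
$$V_{k_0}(r)-V_{k_0}(0)=\kappa_0r^2+(2-q)r^q\int_r^\infty u^{-q-1}\psi(u)\,du=\big(\kappa_0+(2-q)J\big)r^q.$$

If $q<2$, then $k_0\ge\varphi$. Also $J>0$, because $\psi(1)=\kappa_0$ and $\psi$ increases on $[1,\infty)$. The coefficient of $r^q$ is therefore positive.

If $q>2$, then $p\le1$. Here $\varphi$ is bounded, so $\psi$ is $C^1$, and $\psi$ is concave on $[1,\infty)$. Thus $\psi(u)\le\kappa_0(2u-1)<\kappa_0u^2$ for $u>1$. This gives $J<\kappa_0/(q-2)$, so the coefficient is again positive. Since $\varphi(z/R)\le\varphi(z)$,
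$$k_0(z)\ge\varphi(z)\Big[1-\frac{q-2}{q-p-1}\big(1-|z|^{q-p-1}\big)\Big]\ge0.$$

In every case $k_0$ is bounded away from zero on compact subsets of $(-1,1)$, provided these avoid $0$ when $p=1$. Normalize $k_0$ and dilate it by a factor $R>\max(1,\max_E|z|)$. □

### B.3 Corrections That the Loss Does Not Detect

Let $\mathcal A$ be the convolution algebra of real measures $m$ with $\int e^{c|z|}|m|(dz)<\infty$ for some $c>0$. If $m$ has compact support and $\|m\|<1$, then $\delta_0-m$ is invertible in $\mathcal A$. Indeed, the weighted norm is submultiplicative and is less than one at $m$ for small $c$, so the Neumann series converges.

We also use Wiener's lemma (Gelfand et al., 1964): a measure $a\delta_0+g$, with $a\ne0$ and $g\in L^1(\mathbb R)$, whose Fourier transform has no real zero has a convolution inverse of the same form.

**Lemma B.3 (Decomposition).** *Let $0<p\le3$, $p\ne2$. There are compactly supported signed measures $\zeta_1,\zeta_2$ of total mass zero such that:*

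1. *Each $V_{\zeta_j}$ is constant on $[-2,2]$.*
2. *If $p\in\{1,3\}$, both measures are supported in $\{|z|\ge3\}$.*
3. *For every even, compactly supported probability density $k$, there are $M_1,M_2\in\mathcal A$ of total mass zero with $\zeta_1*M_1+\zeta_2*M_2=\delta_0-k$.*

*Proof.* **Step 1. An affine potential with nonzero mass.** For $p<3$, let $\eta_0=\delta_2-\beta$. If $p\le1$, then $\beta\le0$. By (6) at $r=0$, we have $\int\beta\le2^{p-2}<1$ for $1<p<2$, and $\int\beta\ge2^{p-2}>1$ for $2<p<3$. Thus $\eta_0(\mathbb R)\ne0$.

For $p=3$, let $\lambda_c$ be uniform on $[c-\frac12,c+\frac12]$, and take $\eta_0=\delta_2+\lambda_{-2}-\frac12(\lambda_4+\lambda_{-4})$. Its mass is one, and its potential has second derivative $6[(2-r)+(2+r)-4]=0$ on $[-1,1]$.

Let $\eta_1$ be the dilation of $\eta_0$ by 3. Then $V_{\eta_1}$ is affine on $[-3,3]$. For $p\in\{1,3\}$, the support of $\eta_1$ lies in $\{|z|\ge4\}$.

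**Step 2. Inversion.** The measure $\eta_1$ is a unit atom plus a compactly supported integrable function. Its Fourier transform is therefore entire, with modulus tending to one along the real axis. So it has finitely many real zeros, and none is at the origin.

Choose a dilation $\eta_2$ of $\eta_1$, by a factor greater than one, such that $\hat\eta_1$ and $\hat\eta_2$ have no common real zero. It inherits the properties in Step 1. Writing $\check\eta$ for the reflection of $\eta$, set
$$Q=\eta_1*\check\eta_1+\eta_2*\check\eta_2.$$
This is $2\delta_0$ plus a compactly supported integrable function, and $\hat Q=|\hat\eta_1|^2+|\hat\eta_2|^2>0$. Wiener's lemma gives an inverse. The restriction $Q_0$ of that inverse to a large interval satisfies $\|\delta_0-Q*Q_0\|<1$. Hence $Q*Q_0$, and therefore $Q$, is invertible in $\mathcal A$.

**Step 3. The decomposition.** Let $\lambda$ be uniform on $[0,1]$, and put $\zeta_j=\eta_j*(\delta_0-\lambda)$. These measures have mass zero and satisfy claim 2. Convolving an affine function with $\delta_0-\lambda$ gives a constant, which proves claim 1.

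For $m\in\{\lambda,k\}$, define the compactly supported function $H_m(z)=\mathbf 1_{z\ge0}-m((-\infty,z])$, so that $H_m'=\delta_0-m$. Set
$$A=\delta_0-\lambda+H_\lambda=\delta_0-z\mathbf 1_{[0,1]}(z)\,dz,\qquad B=\delta_0-k+H_k.$$
The measure $A$ is invertible in $\mathcal A$ because $\|\delta_0-A\|=1/2$. The measure $B$ has mass zero because $H_k$ is odd almost everywhere. From $H_\lambda'*H_k=H_\lambda*H_k'$ we obtain
$$(\delta_0-\lambda)*B=(\delta_0-k)*A.$$
Thus $M_j=\check\eta_j*Q^{-1}*A^{-1}*B$ has mass zero, and
$$\sum_j\zeta_j*M_j=(\delta_0-\lambda)*A^{-1}*B=\delta_0-k.\qquad\square$$

### B.4 Proof of Theorem 2.3

Take $\zeta_1,\zeta_2$ from Lemma B.3, and set $E=(\operatorname{supp}\zeta_1\cup\operatorname{supp}\zeta_2)+[-1,1]$. Choose $k$ and $\kappa$ by Lemma B.2, and then $M_1,M_2$ by Lemma B.3. Choose $\rho$ so that $[-\rho,\rho]$ contains $E$ and the support of $k$. None of these objects depends on $f$.

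Put $u_j=f*M_j$ and define
$$g_{j,x}(v)=\frac{u_j(x+v)}{2f(x)}\mathbf 1_{|v|\le1},\qquad h_x=\sum_j\zeta_j*g_{j,x},\qquad K(x,y)=(k+h_x)(y-x).\tag{7}$$

**1. Positivity and normalization.** Since $M_j$ has mass zero, (1) gives, for $|v|\le1$,
$$\frac{|u_j(x+v)|}{f(x)}=\left|\int\Big(\frac{f(x+v-z)}{f(x)}-1\Big)M_j(dz)\right|\le\int\big(e^{L(2+|z|)}-1\big)|M_j|(dz).$$
The right side tends to zero as $L\downarrow0$, because $M_j\in\mathcal A$. We can therefore fix $L$, depending only on $(p,q)$, so that $\sup|h_x|\le\inf_Ek$ for all $x$. The function $h_x$ is supported in $E$ and has integral zero. Hence $k+h_x$ is a probability density supported in $[-\rho,\rho]$.

**2. The loss identity.** Each $V_{\zeta_j}$ is constant on $[-2,2]$, and $g_{j,x}$ is supported in $[-1,1]$. So $V_{h_x}=\sum_jV_{\zeta_j}*g_{j,x}$ is constant on $[-1,1]$. Identity (2) now follows from Lemma B.2.

**3. Invariance.** Note that
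$$f(x)\,g_{j,x}(y-x-z)=\tfrac12u_j(y-z)\mathbf 1_{|y-x-z|\le1}.$$
Integrating first in $x$ and then against $\zeta_j(dz)$ gives, for almost every $y$,
$$\int f(x)h_x(y-x)\,dx=\sum_j(\zeta_j*u_j)(y)=f(y)-(f*k)(y).$$
Adding $(f*k)(y)$ proves that $\int f(x)K(x,y)\,dx=f(y)$. □

## C Proofs for Section 3

### C.1 Proof of Lemma 3.2

Under $f_n$, the conditional density of one coordinate given the others is $f(x)\propto(A+|x|^p)^{-(\nu+n)/p}$, for some $A\ge\nu$. With $\alpha=\min(p,1)$,
$$|\log f(x)-\log f(y)|\le\frac{\nu+n}\alpha\,\nu^{-\alpha/p}|x-y|^\alpha.$$
For $p\ge1$ this follows by differentiation. For $p<1$ it follows from $\big||x|^p-|y|^p\big|\le|x-y|^p$.

Take $c_{p,q}=(\alpha L)^{1/\alpha}$ in (4). Then $x\mapsto wf(wx)$ satisfies (1). Rescaling the kernel of Theorem 2.3 gives an $f$-invariant kernel whose increments are bounded by $\rho w$ and satisfy the identity in (5). By (7), it is jointly measurable in $(A,x,y)$.

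As in a Gibbs scan, update coordinates $1,\dots,n$ in order, each time using the kernel for the current values of the other coordinates. Every update preserves $f_n$. The full scan has a transition density, namely the product of the $n$ scalar densities.

Coordinate $i$ moves exactly once. Conditionally on all earlier updates, its increment satisfies (5), with constants that do not depend on those updates. Averaging over them proves the lemma. □

### C.2 Proof of Theorem 3.4

**1. Sufficiency.** Under the Markov design, for $t\ge2$,
$$X_{t-1}-\mu_\theta(t,X_t)=\sigma_{t-1}\big(\epsilon_{t-1}-\epsilon_t+\Delta_tR_t\big).$$
The residual $R_t$ is a function of $(X_0,\epsilon_t)$, and the chain is independent of $X_0$. Conditioning on $(X_0,\epsilon_t)$ gives
$$\mathcal L_{\mathrm{adj},p}=C_0+\frac{\mathbb E\|R_1\|_p^p}{T\nu\tau_0^p}+\frac1{T\nu}\sum_{t=2}^T\Big(\frac{\sigma_{t-1}}{\tau_{t-1}}\Big)^p\sum_i\mathbb E\,\Psi_{\epsilon_t,i}(\Delta_tR_{t,i}).\tag{8}$$
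For data and denoisers in $[0,1]^n$, we have $|\Delta_tR_{t,i}|\le w$. Substituting (5) proves (b) for $p\ne2$.

The case $p=q=2$ is due to Anonymous (2027). In that design the residual is $\mu_{t-1}R_t+\sigma_{t-1}\epsilon_{t-1}$. The cross term in its square has mean zero, because $\epsilon_{t-1}$ is symmetric given $(X_0,\epsilon_t)$.

**2. Localizing exactness.** Consider any $q$-exact design, and fix $t\ge2$ and a coordinate $i$. For $d\in[0,1]$, define
$$g(z,x,d)=\mathbb E\big[|X_{t-1,i}-a_tx_i-b_td|^p\mid X_0=z,X_t=x\big]-\nu\tau_{t-1}^p\omega_t|z_i-d|^q.$$
Take data uniform on a Borel set $A\subset[0,1]^n$ of positive measure. Compare two denoisers that differ only at time $t$, in coordinate $i$, on a Borel set $H$, where they equal $d$ and $d'$. Exactness says that $g(z,x,d)-g(z,x,d')$ integrates to zero over $A\times H$ against the positive conditional density of $X_t$.

Since $A$ and $H$ are arbitrary, this difference vanishes almost everywhere. Using rational $d,d'$ and continuity, $g(z,x,\cdot)$ is constant for almost every $(z,x)$.

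Fix such a pair with $z\in[1/3,2/3]^n$, and let $Z$ have the conditional law of $X_{t-1,i}-a_tx_i-b_tz_i$. After discarding a further null set of pairs, $Z$ has a density and a finite $p$-th moment. With $\kappa'=\nu\tau_{t-1}^p\omega_t|b_t|^{-q}>0$,
$$\mathbb E|Z+r|^p-\mathbb E|Z|^p=\kappa'|r|^q\qquad(|r|\le|b_t|/3).\tag{9}$$

**3. Restrictions on the exponents.** Let $h(r,u)=\frac12(|u+r|^p+|u-r|^p)-|u|^p$. By (9), $\mathbb Eh(r,Z)=\kappa'|r|^q$ near zero.

- *If $p<2$, then $q>p$.* We have $|h(r,u)|\le|r|^p$. For $p\le1$ this is subadditivity. For $1<p<2$ it follows from convexity and $\frac12(|u+r|^p+|u-r|^p)\le(u^2+r^2)^{p/2}$. Also $h(r,u)/|r|^p\to0$ as $r\to0$ when $u\ne0$. Dominated convergence gives $|r|^q=o(|r|^p)$.
- *If $p>1$, then $q\le2$.* Here $h\ge0$, so Fatou's lemma gives $\liminf_{r\to0}\kappa'|r|^{q-2}\ge\frac{p(p-1)}2\mathbb E|Z|^{p-2}>0$.
- *If $p\ge2$, then $q\ge2$.* The left side of (9) is twice continuously differentiable.
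- *The case $p>3$ is impossible.* The preceding two points force $q=2$. Differentiating (9) twice makes $\mathbb E|Z+r|^{p-2}$ constant near zero. But this function is strictly convex, since $p-2>1$.

Together these give $(p,q)\in\mathcal P$, which proves (a).

**4. Necessity of a step condition.** Let $p\ne2$, so that $q\ne p$ by (a). Under (3), $Z=\sigma_{t-1}W$ with $W=\epsilon_{t-1,i}-\epsilon_{t,i}$. Average (9) over $x$ for a fixed admissible $z$. Conditionally on $X_0=z$, the function
$$\phi(r)=\mathbb E|W+r|^p-\mathbb E|W|^p$$
is then a positive multiple of $r^q$ on $[0,\Delta_t/3]$. In particular, $\phi(r)/\phi(r/2)=2^q$ at $r=\Delta_t/3$.

On the other hand, $\mathbb E|W|^p\le m^p:=2^{p+1}\nu/(\nu-p)$. Minkowski's inequality for $p\ge1$, or subadditivity for $p<1$, shows that $\phi(r)/r^p\to1$ as $r/m\to\infty$, uniformly over all such $W$. Thus $\phi(r)/\phi(r/2)\to2^p\ne2^q$ uniformly. This bounds $\Delta_t/m$ in terms of $(p,q)$ and proves (c). □

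### C.3 Proof of Proposition 3.5

Identity (8) does not require boundedness. Write $R=R_{t,i}$ and $r=\Delta_tR$. If $|r|\le w$, then (5) applies and there is no error.

If $|r|>w$, then $|R|>1$. Since $|Z_i|\le\rho w$ and $\Delta_t\le w$,
$$|\Psi_{e,i}(r)|\le(1+\rho)^p|r|^p=(1+\rho)^pw^{p-q}\Delta_t^q|R|^q\Big(\frac{\Delta_t|R|}w\Big)^{p-q}\le(1+\rho)^pw^{p-q}\Delta_t^q|R|^{\max(p,q)}.$$
The corresponding denoising term is at most $\kappa w^{p-q}\Delta_t^q|R|^{\max(p,q)}$. The claim follows with $C'_{p,q}=1+(1+\rho)^p/\kappa$. □

### C.4 Proof of Theorem 3.6

Let $P$ be the data law and $\Delta=S/(T-1)$. Constants below do not depend on $T$.

**Step 1. The limiting flow.** For $s\in[0,S]$, the law of $X_0$ given $sX_0+\epsilon=y$, and its mean, are
$$\pi_{s,y}(dz)=\frac{f_n(y-sz)P(dz)}{\int f_n(y-sz')P(dz')},\qquad v(s,y)=\int z\,\pi_{s,y}(dz).$$
For $p\ge1$, the density $f_n$ is positive, bounded and Lipschitz, and $\mathbb E|X_0|<\infty$. Hence, on each compact set of pairs $(s,y)$, we have $\pi_{s,y}\le BP$ for some constant $B$, and $v$ is continuous and uniformly Lipschitz in $y$.

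The laws of $sX_0+\epsilon$ solve the continuity equation with velocity $v$, as one sees by differentiating expectations of test functions. Moreover, $\mathbb E|v(s,sX_0+\epsilon)|\le\mathbb E|X_0|$.

We use Ambrosio et al. (2008, Proposition 8.1.8). It applies to a weakly continuous curve of probability measures solving the continuity equation with a velocity that is integrable along the curve, and is locally bounded and locally Lipschitz in space, uniformly in time. It states that the flow exists on the whole time interval for almost every initial point and transports the initial law along the curve.

Thus the flow $\Phi_s$ of $v$ satisfies $\Phi_S(\epsilon)\overset{d}=SX_0+\epsilon$.

**Step 2. Convergence of the minimizers.** By Lemma 2.2 and (8), the minimization separates over times, observations and coordinates. For $t\ge2$ and $X_t/\sigma_t=y$, coordinate $i$ minimizes
$$d\longmapsto\int\Psi_{y-s_tz,i}\big(\Delta(z_i-d)\big)\,\pi_{s_t,y}(dz).$$
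This function is finite, convex and coercive. It is differentiable because the increments have densities. Its smallest minimizer is measurable in $y$. The reconstruction term is also convex and coercive, so a global minimizer $D_T$ exists.

Every global minimizer is a pointwise minimizer outside a Lebesgue-null set. We may modify it on that set, since every state of the reverse model has a density.

Assume $\Delta\le w$, and put $\chi_e(r)=\Psi'_{e,i}(\Delta r)/(2\kappa w^{p-2}\Delta)$. This function is nondecreasing and equals $r$ for $|r|\le w/\Delta$. For $|r|>w/\Delta\ge1$, boundedness of the increments gives
$$|\chi_e(r)|\le C|r|(\Delta|r|)^{p-2}\le C'|r|^p.$$
The minimizer is a zero of the nonincreasing function $H(d)=\int\chi_{y-s_tz}(z_i-d)\,\pi_{s_t,y}(dz)$. For $y$ in a compact set,
$$\big|H(d)-(v_i(s_t,y)-d)\big|\le C''\,\mathbb E\big[|X_{0,i}-d|^p\,\mathbf 1\{|X_{0,i}-d|>w/\Delta\}\big].$$
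The right side tends to zero uniformly for bounded $d$. For any $\eta>0$ and all large $T$, the function $H$ is therefore positive at $v_i-\eta$ and negative at $v_i+\eta$. Consequently,
$$\max_{2\le t\le T}\ \sup_{|y|\le R}\big|D_T(t,\sigma_ty)-v(s_t,y)\big|\to0\qquad\text{for every }R.\tag{10}$$

**Step 3. Convergence of the reverse model.** Under the reverse model, $Y_t=X_t/\sigma_t$ satisfies $Y_T\sim f_n$ and
$$Y_{t-1}=Y_t+\Delta\,D_T(t,\sigma_tY_t)+\frac{\tau_{t-1}}{\sigma_{t-1}}U_{t-1}\qquad(t\ge2).$$
The accumulated noise $\Xi=\sum_{t=1}^{T-1}(\tau_t/\sigma_t)|U_t|$ tends to zero in mean, because $\sigma_t\ge1/(1+S)$ and $\nu>1$.

Given $\eta>0$, choose $R$ so that $\sup_s|\Phi_s(Y_T)|\le R$ with probability at least $1-\eta$. On $[0,S]\times\{|y|\le R+1\}$, the field $v$ is uniformly continuous and $\Lambda$-Lipschitz in $y$ for some $\Lambda$. On that event, (10) and the discrete Grönwall inequality give
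$$\max_{1\le t\le T}|Y_t-\Phi_{s_t}(Y_T)|\le e^{\Lambda S}\big(o(1)+\Xi\big)$$
whenever the right side is less than one. Hence $Y_1-\Phi_S(Y_T)\to0$ in probability. Step 1 and $X_1=Y_1/(1+S)$ complete the proof. □

## D Discussion and Limitations

**Scope of the equivalence.** For $p\ne2$, our equivalence uses a different coupling and parameterization from Anonymous (2027), and makes no claim about the models trained there. The final reconstruction term keeps the exponent $p$. Exactness cannot extend to all unbounded denoisers, because the two losses grow at different rates when $q\ne p$.

**Path densities.** The impossibility result assumes a path density, as does the divergence framework. The singular coupling $\epsilon_{t-1}=\epsilon_t$ gives $q=p$ under (3) and lies outside that framework.

**Constants and computation.** We have not computed $c_{p,q}$. For fixed $p\ge1$, $q$ and $\nu$, the sufficient and necessary step sizes in Theorem 3.4 differ by a factor of order $n$, and closing this gap remains open. The kernel (7) involves convolution inverses, and we do not analyze the cost of sampling it. Theorem 3.6 concerns population minimizers with vanishing decoder scales, so it does not address estimation or optimization error.
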